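# On the Memory Cost of Finding Good Examples in a Fat Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Within identification in the limit from positive data, we ask: if every language in a class can be taught with $d$ good examples, how many data must be stored by a learner that has no teacher? We use the learners of Martin, Sharma and Stephan, which are deterministic, may forget, and keep no record of the past except the data they currently hold. Data come from fat texts, in which every member of the language recurs infinitely often. For fixed $d\geq 2$ and classes over $n$ possible data, we show that the worst-case answer is $\log\log n/\log\frac{d}{d-1}$, up to an additive $O(\log\log\log n)$. If the learner also has $s\leq\log n-1$ bits of workspace, the numerator becomes $\log\frac{\log n}{s+1}$. For learners without workspace, the answer is linear in $n$ as soon as either forgetting or recurrence is withdrawn. We also construct an indexed family with two good examples per language for which no ordinal bound on memory suffices, even on fat texts.

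## 1 Introduction

A student can often grasp a concept from two well chosen examples. Left alone with a long stream of examples, the same student has a harder task. The two that matter are somewhere in the stream, but each may look ordinary until it is placed next to the other. Keeping everything solves the problem. We would like to know how little can be kept.

Consider an example. Let $P$ be the union of disjoint pairs $P_1,\ldots,P_m$, and let $c_1,\ldots,c_m$ be further data. The languages are the sets $(P\setminus P_j)\cup\{c_j,y\}$ with $y\in P_j$. A teacher only has to show $c_j$ and $y$. If every member of the language appears infinitely often, then a learner can do as well unaided: it waits for $c_j$, and then for a member of $P_j$. This works because the good examples can be recognized one at a time. In other classes they can only be recognized together, and a text can be timed so that one of them has always been forgotten when the other arrives.

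Martin, Sharma and Stephan [13] measure a learner by the data it memorizes. Their frugal learners memorize under an ordinal bound and never forget. They prove that every frugally learnable class is learnable from good examples (Proposition 24). They also show that memory can be saved by using fat texts (Proposition 11) and by forgetting (Proposition 33). We determine how far the first result can be reversed when both savings are combined. For fixed $d\geq2$, classes over $n$ data with $d$ good examples per language, and learners with $s\leq\log n-1$ bits of workspace, the number of stored data needed in the worst case is

$$\frac{\log\log n-\log(s+1)}{\log\frac{d}{d-1}}+O(\log\log\log n).$$

The model of [13] is the case $s=0$. For $d=2$, the formula says roughly that every stored datum halves the required workspace, and that no learner can do better.

Good examples have been studied in [6,8]. For finite classes, the least number of them is the positive no-clash teaching dimension of [10]. Memory has been measured in bits [5,9] and in stored examples [1,2,4,12]. The learners in [1,2,12] also have access to their previous hypothesis, which on fat texts is enough to identify any finite class (see [15] and [3, Section 3.2]). In our terms, that is the end of the tradeoff where about $d\log n$ bits are used and no datum is stored. Buffers of chosen examples with no further state are studied in [11], for language generation. We know of no earlier bound on the memory of such learners in terms of the number of good examples.

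Section 2 fixes the model. Section 3 explains why both forgetting and fat texts are needed, and states the main result. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 draws consequences for infinite classes and ordinal memory bounds, and Section 7 concludes.

## 2 Model description

Logarithms are to base 2. We use Gold's notion of identification [7]. A *text* for a set $L$ is an infinite sequence over $L\cup\{\sharp\}$ in which every member of $L$ occurs, where $\sharp$ is a pause symbol. The text is *fat* if every member of $L$ occurs infinitely often. Until Section 6, $X$ is a finite set of data and $\mathcal L$ is a class of subsets of $X$, possibly containing $\emptyset$.

**Definition 1** *Let $k,s\in\mathbb N$ be given. A* configuration *is a pair $(S,z)$ with $S\subseteq X$, $|S|\leq k$ and $z\in\{0,\ldots,2^s-1\}$. A* $(k,s)$-learner *on $X$ consists of:*

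- *an* update function, *which maps a configuration $(S,z)$ and a member $x$ of $X\cup\{\sharp\}$ to a configuration $(S',z')$ with $S'\subseteq S\cup\{x\}$;*
- *a function that maps every configuration to a subset of $X$, its* hypothesis.

*The learner starts in $(\emptyset,0)$. It* Ex-identifies $\mathcal L$ from fat texts *iff on every fat text for every $L\in\mathcal L$, its hypothesis is $L$ from some point on. We denote by $\mathrm{mem}_s(\mathcal L)$ the least $k$ such that some $(k,s)$-learner does so.*

We call $S$ the *memory* and $z$ the *workspace*. For $s=0$, these are the learners with a generalized memory function of [13, Section 6] that hold at most $k$ data. As $X$ is finite, nothing changes if functions are allowed to be partial or hypotheses are given by indices.

One convention should be stressed. In [13] a memory function is formally a function of the sequence seen so far. The introduction of that paper stipulates that a decision about a datum rests on the data already remembered, and its Property 8 relies on this. We make the stipulation part of the definition throughout. Our lower bounds need it, since a memory function that could consult the whole history could first determine the target and then pick up its good examples.

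**Definition 2** *Let $d\geq1$ be given. We say that $\mathcal L$* has $d$ good examples *iff there are sets $G(L)\subseteq L$ with $|G(L)|\leq d$, for $L\in\mathcal L$, and a function $N$ such that $N(E)=L$ whenever $L\in\mathcal L$ and $G(L)\subseteq E\subseteq L$.*

Such a function $N$ exists iff the following no-clash condition [10] holds for all $L,L'\in\mathcal L$:

$$G(L)\subseteq L'\ \text{ and }\ G(L')\subseteq L\quad\text{imply}\quad L=L'.\tag{1}$$

For necessity, take $E=G(L)\cup G(L')$. For sufficiency, note that by (1), at most one $L$ satisfies $G(L)\subseteq E\subseteq L$ for a given $E$.

A subset of $L$ that is included in no other member of $\mathcal L$ is said to be *characteristic* for $L$. Characteristic sets satisfy (1). They also allow a learner with unrestricted memory to identify the class with no mind change.

**Property 3** *Suppose that $\mathcal L$ has $d$ good examples.*

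- *Every set $F$ includes at most $|F|^d$ nonempty members of $\mathcal L$.*
- *If all members of a subclass $\mathcal V$ of $\mathcal L$ contain $x$, then $\{L\setminus\{x\}:L\in\mathcal V\}$ has $d$ good examples.*

PROOF. Enlarging $G(L)$ within $L$ preserves (1), so we can assume that $G(L)\neq\emptyset$ whenever $L\neq\emptyset$. By (1), $G$ is one-to-one, and $F$ has at most $|F|^d$ nonempty subsets of cardinality at most $d$. For the second claim, the sets $G(L)\setminus\{x\}$ satisfy (1). ∎

We will use two standard estimates. If $1\leq p\leq N$ then $\sum_{i\leq p}\binom Ni\leq(eN/p)^p$. If $Z$ is a sum of independent $\{0,1\}$-valued random variables and has expectation $E$, then $\Pr(Z\leq E/2)\leq e^{-E/8}$ (Chernoff's bound).

## 3 Good examples versus stored data

The argument for [13, Proposition 24] yields the following quantitative statement:

**Property 4** *If a $(d,0)$-learner that never discards a stored datum Ex-identifies $\mathcal L$ from fat texts, then $\mathcal L$ has $d$ good examples.*

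PROOF. Fix a fat text $t$ for $X$. Let $t_L$ result from $t$ by replacing the data outside $L$ by $\sharp$, and let $G(L)$ be the final memory on $t_L$. If $L\neq L'$ then the runs on $t_L$ and $t_{L'}$ differ. Where they first differ, one run stores a datum that the other does not receive. That datum belongs to $G(L)\setminus L'$ or to $G(L')\setminus L$, so (1) holds. ∎

With a single good example, forgetting is enough for a converse:

**Property 5** *If $\mathcal L$ has one good example, then some $(1,0)$-learner Ex-identifies $\mathcal L$ from arbitrary texts.*

PROOF. We can write $G(L)=\{x_L\}$ for nonempty $L$. The learner ignores data that are not of this form. It conjectures $\emptyset$ until it stores the first datum that is. While holding $x_{L'}$ it conjectures $L'$, and it exchanges $x_{L'}$ for an incoming $x_L$ iff $x_L\notin L'$. On a text for $L$, condition (1) shows that $x_L$ is held from its first occurrence on. ∎

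Without forgetting, nearly all data may have to be stored:

**Example 6** *The class of the sets $\{1,\ldots,j\}$, $1\leq j\leq n$, has one good example, namely $j$. A learner that Ex-identifies it from fat texts can be led to conjecture each of its members in turn. If the learner has no workspace and never forgets, it then holds at least $n-1$ data.*

Without fat texts, a constant fraction may have to be stored:

**Proposition 7** *For all $k\geq1$, some class over $15k$ data has two good examples and is Ex-identified from arbitrary texts by no $(k,0)$-learner.*

PROOF. Take the class from the introduction, with $m=5k$. The sets $\{c_j,y\}$ are characteristic. There are $2^{5k}$ sequences that list one member of each of $P_1,\ldots,P_m$ in this order. They lead to at most $(10e)^k<2^{5k}$ memories. So two of them, which differ at some $P_j$, lead to the same memory. Continue both with a listing of $(P\setminus P_j)\cup\{c_j\}$ and then with pauses. We obtain texts for distinct languages on which the hypotheses eventually coincide. ∎

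The main result describes what happens when forgetting and fat texts are both available:

**Proposition 8** *For all $d\geq2$ there is a constant $c$ with the following property. Let $n\geq16$ and $s\in\mathbb N$ satisfy $s+1\leq\log n$, and put*

$$\lambda=\frac{\log\log n-\log(s+1)}{\log\frac d{d-1}}.$$

- *Every class $\mathcal L$ over $n$ data that has $d$ good examples satisfies $\mathrm{mem}_s(\mathcal L)\leq\lambda+c$.*
- *Some class $\mathcal L$ over $n$ data, all of whose members have characteristic sets of cardinality at most $d$, satisfies $\mathrm{mem}_s(\mathcal L)\geq\lambda-c\log\log\log n$.*

The proof occupies the next two sections. There, $d\geq2$ is fixed, $\theta$ denotes $1-1/d$, and all constants, including those hidden in $O(\cdot)$, depend on $d$ only.

## 4 The upper bound

The learner spends most of its memory on narrowing down the class. Each stored datum essentially raises a measure of the remaining class to the power $\theta$. Reducing a class by a power at each step is also the source of the doubly logarithmic teaching bound of [14], where the examples are selected by a teacher. Here they have to be found in the text, which we achieve by taking minima.

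Given a linear order $\prec$ on $X$ and $x\in X$, put

$$\mathcal L_x=\{L\setminus\{x\}:L\in\mathcal L,\ L\neq\emptyset,\ \min\nolimits_\prec L=x\}.$$

By Property 3, if $\mathcal L$ has $d$ good examples then so has $\mathcal L_x$.

**Property 9** *For every linear order on $X$, $\mathrm{mem}_s(\mathcal L)\leq1+\max_{x\in X}\mathrm{mem}_s(\mathcal L_x)$.*

PROOF. Choose an optimal learner $M_x$ for each $\mathcal L_x$. With empty memory, the new learner conjectures $\emptyset$ and moves to $(\{y\},0)$ on receiving a datum $y$.

In a configuration $(S,z)$ with $S\neq\emptyset$, it computes $x=\min_\prec S$ and reads $(S\setminus\{x\},z)$ as a configuration of $M_x$. It outputs the hypothesis of $M_x$ with $x$ added. On a datum $y\prec x$ it moves to $(\{y\},0)$. On any other input it keeps $x$ and passes the input to $M_x$, with $x$ replaced by $\sharp$. All data held by $M_x$ lie above $x$, so this reading of the memory remains valid.

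On a fat text for a nonempty $L\in\mathcal L$, the last restart takes place at the first occurrence of $x=\min_\prec L$. From then on, $M_x$ receives a fat text for $L\setminus\{x\}\in\mathcal L_x$. ∎

The appropriate measure discounts large languages. Define the *weight* of $\mathcal L$ as

$$\mathrm{wt}(\mathcal L)=\sum_{L\in\mathcal L,\ L\neq\emptyset}|L|^{-d}.$$

Deleting one datum from a language multiplies its contribution by at most $2^d$.

**Proposition 10** *If $\mathcal L$ has $d$ good examples, then $X$ can be ordered so that $\mathrm{wt}(\mathcal L_x)\leq2^d\,\mathrm{wt}(\mathcal L)^\theta$ for all $x\in X$.*

PROOF. Let $\mathcal V$ be a nonempty class of nonempty members of $\mathcal L$, and let $F$ be its union. By Hölder's inequality and Property 3,

$$\sum_{x\in F}\mathrm{wt}(\{L\in\mathcal V:x\in L\})=\sum_{L\in\mathcal V}\bigl(|L|^{-d}\bigr)^\theta\leq\mathrm{wt}(\mathcal V)^\theta\,|\mathcal V|^{1/d}\leq\mathrm{wt}(\mathcal L)^\theta\,|F|.$$

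Hence for some $x\in F$, the members of $\mathcal V$ that contain $x$ have total weight at most $\mathrm{wt}(\mathcal L)^\theta$.

Start with $\mathcal V=\mathcal L\setminus\{\emptyset\}$. Make such an $x$ the next element of the order, remove from $\mathcal V$ the languages that contain it, and repeat until $\mathcal V$ is empty. Append the remaining data in any order. The languages removed with $x$ are exactly those whose minimum is $x$. Deleting $x$ from them costs a factor of at most $2^d$. ∎

A class of small weight can still have many members, but then most of them are large. A large language offers so many choices of data to store that the choice can represent a counter (coding by the choice of elements is also used in [11, Appendix A.2]):

**Proposition 11** *For all integers $b\geq1$ there is a $q_0$ with the following property. Let $L_1,\ldots,L_N$ list the members of $\mathcal L$ by nondecreasing cardinality. If $|L_i|\geq q_0$ and $i\leq|L_i|^b$ for all $i$, then $\mathrm{mem}_0(\mathcal L)\leq8b$.*

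PROOF. Put $r=4b$. Enumerate the $r$-tuples of positive integers without repetition, by nondecreasing maximum, as $v^1,v^2,\ldots$ The entries of $v^i$ are at most $\lceil i^{1/r}\rceil$. A *colour* is a triple $(\epsilon,p,a)$ of integers with $\epsilon\in\{0,1\}$, $1\leq p\leq r$ and $a\geq1$. The *code* of $i$ is the set of $r$ colours

$$C_i=\{(i\bmod2,\ p,\ v^i_p):1\leq p\leq r\}.$$

We first colour $X$ so that every $L_j$ has data of all colours in $C_1\cup\ldots\cup C_{j+1}$. Give each datum, independently, the colour $(\epsilon,p,a)$ with probability $1/(2ra(a+1))$. If $|L_j|=m$ then $j+1\leq2m^b$, so the colours required for $L_j$ have $a\leq3m^{1/4}$. There are at most $6rm^{1/4}$ such colours, and each has probability at least $1/(36r\sqrt m)$. At most $m^b$ members of $\mathcal L$ have cardinality $m$. So the probability that some requirement fails is at most

$$\sum_{m\geq q_0}6r\,m^{b+1/4}\exp\Bigl(-\frac{\sqrt m}{36r}\Bigr).$$

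This is less than 1 if $q_0$ is large enough in terms of $b$. Fix a suitable colouring.

The learner holds data of distinct colours. Let $\Gamma$ be the set of these colours. Its behaviour is defined by cases.

Case 1: $\Gamma\subsetneq C_1$. The learner stores an incoming datum iff its colour is in $C_1\setminus\Gamma$.

Case 2: $C_i\subseteq\Gamma\subsetneq C_i\cup C_{i+1}$ with $i\leq N$. The learner stores an incoming datum iff its colour is in $C_{i+1}\setminus\Gamma$.

Case 3: $\Gamma=C_i\cup C_{i+1}$ with $i\leq N$. The learner conjectures $L_i$. If $i<N$ and a datum outside $L_i$ arrives, it discards the data with colours in $C_i$ and stores nothing.

Otherwise the memory is left unchanged, and hypotheses not specified above are arbitrary. The cardinality of $\Gamma$ determines the case. Consecutive codes have different first components, so $\Gamma$ includes exactly one code in Case 2 and exactly two in Case 3. Hence $\Gamma$ also determines $i$, and we have defined a $(2r,0)$-learner.

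Consider a fat text for $L_j$. As long as $i\leq j$, every colour the learner waits for eventually arrives. If $i<j$ then $L_j\not\subseteq L_i$, so the hypothesis $L_i$ is eventually refuted, and the learner enters Case 2 for $i+1$. Thus it reaches Case 3 for $j$, which it never leaves. ∎

One more stored datum separates the small languages from the large ones:

**Proposition 12** *Put $a_s=(s+1)/(2d(d+2))$. If $\mathcal L$ has $d$ good examples and $\mathrm{wt}(\mathcal L)\leq2^{d^2+a_s}$, then $\mathrm{mem}_s(\mathcal L)=O(1)$.*

PROOF. Take $q_0\geq2^d$ as in Proposition 11 for $b=d+1$. Put $K=2^{d^2+a_s}$ and $q=\lceil q_0K\rceil$. Let $F$ be the union of the members of $\mathcal L$ of cardinality at most $q$. At most $Kq^d$ of these are nonempty, so $|F|\leq Kq^{d+1}=O(K^{d+2})$. Therefore $|F|^d\leq c_12^{s/2}$ for some constant $c_1$. Order $X$ so that the members of $F$ come last. By Property 9, it suffices to bound $\mathrm{mem}_s(\mathcal L_x)$ for each $x$.

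Case 1: $x\in F$. Then $\mathcal L_x$ consists of subsets of $F$, and it has at most $|F|^d$ members by Property 3. If $2^{s/2}<c_1$ then $|F|\leq c_1^2$, and a learner can store all members of $F$ that it sees. Otherwise $|\mathcal L_x|\leq2^s$. A learner can then list $\mathcal L_x$ by nondecreasing cardinality, keep a position in that list in its workspace, and advance whenever a datum refutes the current language. It stores no datum.

Case 2: $x\notin F$. Then all members of $\mathcal L_x$ have cardinality at least $q$. List them by nondecreasing cardinality as $L_1,L_2,\ldots$ For all $i$,

$$i\,|L_i|^{-d}\leq\mathrm{wt}(\mathcal L_x)\leq2^dK\leq q\leq|L_i|.$$

So Proposition 11 applies, and $\mathrm{mem}_s(\mathcal L_x)\leq8(d+1)$. ∎

PROOF of the first claim of Proposition 8. Since $d+\theta d^2=d^2$, Proposition 10 splits a class of weight at most $2^{d^2+a}$ into classes of weight at most $2^{d^2+\theta a}$. These again have $d$ good examples. By Property 3, $\mathrm{wt}(\mathcal L)\leq n^d$, so we can start with $a=d\log n$. Let $j\in\mathbb N$ be least with $\theta^jd\log n\leq a_s$. Then $j\leq\lambda+O(1)$. After $j$ rounds of splitting, Proposition 12 applies to all resulting classes. By Property 9, $\mathrm{mem}_s(\mathcal L)\leq j+O(1)$. ∎

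## 5 The lower bound

We first show that a fat text can keep a learner from ever bringing together data that belong together. We then attach information to the data, so that data which belong together determine the language, while the sets that the learner does manage to hold are too few to name all languages.

Given $m\geq1$, let $Y=\{1,\ldots,m\}\times\{1,\ldots,d\}$. We call the members of $Y$ *labels* and the sets $\{j\}\times\{1,\ldots,d\}$ *rows*. A subset of $Y$ is *thin* if it has at most one label in each row, a *transversal* if it has exactly one, and *full* if it includes some row.

**Proposition 13** *Suppose that $\theta^{-m}>2^s\sum_{i\leq k}\binom{dm}i$. For every update function of a $(k,s)$-learner on $Y$, there are a full set $A$ and a fat text for $A$, without pauses, on which the memory together with the incoming datum is thin at every step.*

PROOF. Given a transversal $B$, consider the directed graph of the configurations that can be reached from $(\emptyset,0)$ with data from $B$, the edges being the updates on these data. Choose a strongly connected component that no edge leaves, and a configuration $\gamma_B$ in it. Some sequence $\rho_B$ over $B$ contains every member of $B$ and leads from $\gamma_B$ back to $\gamma_B$: first list $B$, then return inside the component.

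There are $d^m$ transversals and fewer than $\theta^{-m}$ configurations. So there are a configuration $\gamma$ and a family $\mathcal B$ of more than $(d\theta)^m=(d-1)^m$ transversals such that $\gamma_B=\gamma$ for all $B\in\mathcal B$. A set that is not full includes at most $(d-1)^m$ transversals. Hence $A=\bigcup\mathcal B$ is full.

The text first leads to $\gamma$ with data from one member of $\mathcal B$. It then runs cyclically through the sequences $\rho_B$, $B\in\mathcal B$. This is a fat text for $A$. At each step, the memory and the incoming datum lie in a common transversal. ∎

The set $A$ depends on the learner. The next construction contains so many overlapping copies of $Y$, with one language in each, that every learner meets its own bad set in many of them:

**Proposition 14** *Let $k,s\in\mathbb N$ be given, and put $p=k+s+2$. It is possible to choose $X$ and $\mathcal L$ such that:*

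- *$\log|X|=O(\theta^{-k}(k+1)\,p\log p)$;*
- *every member of $\mathcal L$ has a characteristic set of cardinality $d$;*
- *for every $(k,s)$-learner there are an $L\in\mathcal L$ and a fat text for $L$ on which the learner never conjectures $L$.*

PROOF. Fix a positive integer constant $c_0$ with $\theta^{-c_0}>2edc_0$, and put $m=c_0p$. Then

$$2^s\sum_{i\leq k}\binom{dm}i\leq(2edc_0)^p<\theta^{-m},$$

so Proposition 13 applies.

*The data.* Put $\ell=\lceil\theta^{-(k+1)}(k+1)\ln(dm+1)\rceil$. There are transversals $T_1,\ldots,T_\ell$ such that

$$\text{every thin set of at most }k+1\text{ labels is disjoint from some }T_i.\tag{2}$$

Indeed, a uniformly random transversal is disjoint from a given such set with probability at least $\theta^{k+1}$. So $\ell$ independent transversals violate (2) with probability at most $(dm+1)^{k+1}(1-\theta^{k+1})^\ell<1$.

Put $q=16p(k+1)2^s4^{dm}$, and call the members of $\{1,\ldots,q\}^\ell$ *words*. For a label $y$ and a word $w$, define the datum

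$$y^w=\bigl(y,\ (w_i)_{i:\,y\in T_i}\bigr).$$

For $H\subseteq Y$, put $H^w=\{y^w:y\in H\}$. Let $X$ be the set of all these data. Then $|X|\leq dm\,q^\ell$. Since $\log q=O(p)$ and $\ell=O(\theta^{-k}(k+1)\log p)$, the first claim holds.

*The languages.* For each word $w$, choose a full set $A(w)$ uniformly at random, independently for distinct words. Put $L_w=A(w)^w$, and let $\mathcal L$ consist of all $L_w$. Every $T_i$ meets every row, so if $H$ is a row then $H^w$ determines $w$. Hence for any row $H\subseteq A(w)$, the set $H^w$ is included in no $L_{w'}$ with $w'\neq w$. Whatever the random choices are, the sets $L_w$ are therefore distinct and the second claim holds.

*Counting learners.* Call a set of data *blind* if it equals $H^w$ for some word $w$ and some thin $H$ with $|H|\leq k+1$. By (2), for every such $H$ there is a coordinate of $w$ on which $H^w$ does not depend. So there are at most $2^{dm}q^{\ell-1}$ blind sets.

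A *blind situation* consists of a configuration $(S,z)$ and a datum $x$ such that $S\cup\{x\}$ is blind. A blind set arises from at most $2(k+1)$ pairs $(S,x)$. So the number of blind situations is at most

$$Q=2(k+1)\,2^s\,2^{dm}q^{\ell-1}.$$

The *skeleton* of an update function is its restriction to the blind situations. In each situation there are at most $2^{k+1+s}\leq2^p$ possible updates. Hence there are at most $2^{pQ}$ skeletons. None of these notions depends on the sets $A(w)$.

Fix a skeleton, and an update function $u$ that has this skeleton. For each word $w$, the bijection $y\mapsto y^w$ turns the restriction of $u$ to the data in $Y^w$ into an update function on $Y$. Proposition 13 provides a full set $A^*(w)$ and a fat text $t_w$ for $A^*(w)^w$ on which $u$ encounters only blind situations. By induction on the number of steps, every update function with the given skeleton has the same run on $t_w$ as $u$.

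Say that $w$ is a *hit* for the skeleton iff $A(w)=A^*(w)$. These events are independent, and each has probability at least $2^{-dm}$. The expected number of hits is therefore at least $2^{-dm}q^\ell=8pQ$. By Chernoff's bound, the probability that there are at most $Q$ hits is at most $e^{-pQ}$. As $2^{pQ}e^{-pQ}<1$, we can fix the sets $A(w)$ so that every skeleton has more than $Q$ hits.

*Defeating a learner.* Let a $(k,s)$-learner on $X$ be given. At most $Q$ configurations occur in blind situations, and they carry at most $Q$ hypotheses. So the learner's skeleton has a hit $w$ such that $L_w$ is not among these hypotheses. Then $t_w$ is a fat text for $L_w$, and every configuration of the run on $t_w$ occurs in a blind situation. The learner never conjectures $L_w$ on that text. ∎

PROOF of the second claim of Proposition 8. Put $k=\lfloor\lambda-c\log\log\log n\rfloor$. If $k<0$ there is nothing to prove. Otherwise $k=O(\log\log n)$, and $p=k+s+2$ satisfies $p\leq(k+2)(s+1)$ and $\log p=O(\log\log n)$. Since $\theta^{-\lambda}(s+1)=\log n$, Proposition 14 yields a class with $\mathrm{mem}_s(\mathcal L)\geq k+1$ and

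$$\log|X|=O\bigl(\theta^{-k}(s+1)(\log\log n)^3\bigr)=O\bigl(\log n\cdot(\log\log n)^{3-c\log(1/\theta)}\bigr).$$

The hidden constant does not depend on $c$, and $\log\log n\geq2$. So $|X|\leq n$ if $c$ is large enough. Unused data can be added to make $|X|=n$. ∎

## 6 Relationships with generalized data consumption complexity

We now take $\mathbb N$ as the set of data and give learners no workspace. A learner consists of a partial update function on finite sets, restricted as in Definition 1 but with no bound on cardinality, and a partial map from finite sets to r.e. indices. Let $h(\sigma)$ be its memory after the sequence $\sigma$. Following [13, Definitions 27 and 28], its *generalized data consumption (GDC) complexity* is defined iff there is no infinite chain $\sigma_0\subset\sigma_1\subset\ldots$ with $|h(\sigma_0)|<|h(\sigma_1)|<\ldots$

For finite $X$, it is decidable whether a given $(k,s)$-learner Ex-identifies a given $L$ from fat texts. Indeed, the learner fails iff some configuration with a wrong hypothesis can be reached over $L\cup\{\sharp\}$ and returns to itself on a nonempty sequence over $L\cup\{\sharp\}$ that contains all of $L$. Hence the learners and classes of the previous sections can be found by exhaustive search. In particular, the upper bound carries over to infinite classes of finite languages:

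**Corollary 15** *Let $d\geq2$, and let $\mathcal L$ be a class of finite subsets of $\mathbb N$ that has $d$ good examples and a recursive set of canonical indices. Some computable learner Ex-identifies $\mathcal L$ from fat texts and, on texts for a nonempty $L\in\mathcal L$, holds at most $\log\log(\max L+16)/\log\frac d{d-1}+O(1)$ data.*

PROOF. Proceed as in Property 9, keeping the largest datum $x$ seen so far and running an optimal learner for the finite class $\{L\setminus\{x\}:L\in\mathcal L,\ \max L=x\}$. Proposition 8 bounds the memory of that learner. ∎

Because Proposition 14 allows for workspace, it also rules out all ordinal bounds:

**Proposition 16** *There is an indexed family $\mathcal L$ of finite languages such that:*

- *$\mathcal L$ is class-preservingly learnable from good examples, in the sense of [13, Definition 22], with two good examples per language;*
- *no learner whose GDC complexity is defined, computable or not, Ex-identifies $\mathcal L$ from fat texts.*

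PROOF. We define consecutive finite intervals $X_0,X_1,\ldots$ that partition $\mathbb N$. Put $U_k=X_0\cup\ldots\cup X_{k-1}$. By exhaustive search, find $X_k$ and a class $\mathcal K_k$ over $X_k$ whose members have characteristic sets of cardinality 2, and such that $\mathrm{mem}_{|U_k|}(\mathcal K_k)>k$. The search succeeds by Proposition 14. Let $\mathcal L$ consist of the sets $U_k\cup L$ with $k\in\mathbb N$ and $L\in\mathcal K_k$. This is an indexed family.

The good examples of $U_k\cup L$ are the two members of the characteristic set of $L$. Given a set $E$ that contains them and is included in $U_k\cup L$, one finds $k$ as the largest index with $E\cap X_k\neq\emptyset$. One then finds $L$ as the only member of $\mathcal K_k$ that includes $E\cap X_k$. This proves the first claim.

Let a learner $M$ Ex-identify $\mathcal L$ from fat texts. Every finite sequence extends to a fat text for a member of $\mathcal L$, so $h$ is total. It suffices to show that every sequence $\sigma$ has an extension $\tau$ with $|h(\tau)|>|h(\sigma)|$. Suppose that $\sigma$ has none. Choose $k\geq|h(\sigma)|$ such that all data in $\sigma$ belong to $U_k$.

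Define a $(k,|U_k|)$-learner on $X_k$ that simulates $M$, starting after $\sigma$. It stores the part of the memory of $M$ that lies in $X_k$. It represents the part that lies in $U_k$ in its workspace, with the value 0 standing for $h(\sigma)$. On input $x$, it feeds $M$ with $x$ followed by a listing of $U_k$. Its hypothesis is the intersection of $X_k$ with the language conjectured by $M$, or $\emptyset$ if $M$ makes no conjecture.

On a fat text for $L\in\mathcal K_k$, the simulation presents $M$ with a fat text for $U_k\cup L$. So this learner Ex-identifies $\mathcal K_k$ from fat texts, contrary to the choice of $\mathcal K_k$. ∎

## 7 Conclusion

The data that a frugal learner keeps can serve as good examples. In the other direction, one good example costs one stored datum, while two good examples can already defeat every ordinal bound. Over $n$ data and on fat texts, the worst-case cost of two good examples is nevertheless only $(1+o(1))\log\log n$. The leading term is now known for every fixed number of good examples, together with the rate at which stored data can be exchanged for workspace. We have not closed the additive gap of order $\log\log\log n$, nor optimized the constants when $d$ grows with $n$. The hard classes come from a probabilistic argument, and it would be interesting to find a natural class with the same behaviour.
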